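\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bC}{\mathbf C}

\begin{document}

\title{The Student ensemble with endogenous volatility: eigenvalue spectrum and optimal rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study empirical correlation matrices of $N$ returns whose common volatility may depend in an arbitrary way on the whole noise sample. We prove that the density of states found by Biroli, Bouchaud and Potters for independent volatilities remains valid. For sample sizes proportional to $N$ it holds with Kolmogorov error $O(\log N/\sqrt N)$, simultaneously for all volatility sequences, bounded or not, and for any positive definite true correlation matrix. This rate is optimal, logarithm included, even when the noise is Gaussian and the volatilities are an i.i.d.\ sample from the law of the Student ensemble. Finally, we show that the limiting density survives every dependence if and only if the quadratic forms of the noise obey a weak law of large numbers.
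\end{abstract}

\maketitle

\section{Introduction}

A correlation matrix measured on $N$ variables from $T$ observations is a noisy object when $Q=T/N$ is of order one, as it usually is in finance. To decide which of its eigenvalues carry information, one needs the spectrum that noise alone would produce. For centred returns $r^t\in\mathbb R^N$ the Pearson estimator is
\begin{equation}
\bE=\frac1T\sum_{t=1}^T r^t (r^t)^\top ,
\end{equation}
and for independent standardized entries its spectrum tends to the Mar\v{c}enko-Pastur distribution \cite{MP}.

Stock returns, however, share a fluctuating volatility. Biroli, Bouchaud and Potters \cite{BBP} therefore considered
\begin{equation}\label{model}
r^t=\sigma_t\,\bC^{1/2}\eta^t ,
\end{equation}
where $\bC$ is the true correlation matrix, the $\eta^t$ are independent noise vectors, and the volatilities $\sigma_t\ge0$ have law $P$ and are {\it independent of the noise}. In the Student ensemble the noise is Gaussian and $(\mu/2-1)/\sigma^2$ is a Gamma variable of shape $\mu/2>1$. For $\bC=1$ they found that the density of states tends to the law $\rho_P$ whose Stieltjes transform $m(z)=\int(\lambda-z)^{-1}\rho_P(d\lambda)$ solves
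\begin{equation}\label{law}
\frac1m=-z+\int\frac{\sigma^2\,P(d\sigma)}{1+\sigma^2m/Q}.
\end{equation}
For general $\bC$ the prediction is the free product $\hat\rho_{\bC}\boxtimes\rho_P$, computed with the S-transform \cite{TV}. Here $\hat\rho$ denotes the empirical eigenvalue distribution of a matrix.

Eq.~(\ref{law}) is a case of the general equation of \cite{MP,SB}, and much is now known about it. Gaussian noise can be replaced by any noise whose quadratic forms concentrate \cite{BZ,PP,EK}. This concentration is necessary if the law is also required to hold for all projections of the data \cite{Yaskov} (see \cite{Xie} for vectors with a random radius). For constant volatility, optimal local laws are available \cite{KY,FMPW,MM}.

The independence of $\sigma$ and $\eta$ has been relaxed much less. Yet it fails in markets, where volatility reacts to past returns \cite{BMP}. It also fails whenever the statistician reweights or discards days after looking at the data. The results we know of cover particular forms of dependence. Zheng and Li \cite{ZL} allow the weights to depend on $o(N)$ coordinates of the noise. The weights of robust scatter estimators are treated through their fixed point equation in \cite{CPS,ZCS}. Closest to our question, P\'ech\'e \cite{Peche} proves Eq.~(\ref{law}) when $\sigma_t$ is a function of $\eta^t$ alone, bounded away from zero and infinity, and the noise has i.i.d.\ sub-Gaussian entries.

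In this work we make no assumption on the dependence. Let $P_T$ be the empirical law of $\sigma_1,\dots,\sigma_T$, and let $\dist$ be the Kolmogorov distance, that is, the largest difference between two distribution functions. In Section II we show that for Gaussian or similarly concentrated noise, and $Q$ of order one,
\begin{equation}\label{summary}
\sup_{\sigma\in[0,\infty)^T}\dist\big(\hat\rho_{\bE},\,\hat\rho_{\bC}\boxtimes\rho_{P_T}\big)=O\!\left(\frac{\log N}{\sqrt N}\right)
\end{equation}
with overwhelming probability (Theorem \ref{T1}). In Section III we show that this order is attained by merely reordering a sample of Student volatilities (Theorem \ref{T2}). Independent volatilities give an error $O(N^{-1/2})$ with respect to $\rho_P$, so the worst dependence costs one logarithm. In Section IV we identify the noises for which Eq.~(\ref{law}) holds under every dependence (Theorem \ref{T3}).

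For Gaussian noise and bounded volatilities, the bare fact of uniform convergence can also be extracted from the inequalities of Guionnet and Zeitouni \cite{GZ} and a union bound. That route loses a power of $N$ in Eq.~(\ref{summary}), and it is not available for the noises of Section IV.

\section{Wishart-Student matrices with arbitrary volatilities}

We first ask how far the spectrum can be moved by someone who chooses the volatilities after seeing the noise. In this section $N,T\ge2$, $\bC$ is positive definite, and the $\eta^t$ are independent. We assume that $\Ex\,\eta^t(\eta^t)^\top=1$ and that, for all real symmetric $B$ and all $s>0$,
\begin{equation}\label{HW}
\Prob\big(|(\eta^t)^\top B\eta^t-\Tr B|>s\big)\le2\exp\left[-\kappa\min\left(\frac{s^2}{\|B\|_2^2},\frac{s}{\|B\|}\right)\right].
\end{equation}
Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ the Schatten norm. This is the Hanson-Wright inequality. It holds for Gaussian noise, for independent sub-Gaussian entries \cite{RV}, and for centred vectors with convex concentration \cite{Ada}. The positive constants $c,C$ may change from line to line, and in this section they depend only on $\kappa$.

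\subsection{The self-consistent equation}

Put $x_t=\eta^t/\sqrt N$ and $d_t=\sigma_t^2/Q$. For a deterministic real symmetric matrix $A$ with eigenvalues $a_i$, consider
\begin{equation}
H=A+\sum_{t=1}^T d_t\,x_tx_t^\top .
\end{equation}
Let $n(d)$ be the number of positive eigenvalues of $H$ when $A=-\bC^{-1}$. By Sylvester's law of inertia, $\bE$ has exactly $n(d/\lambda)$ eigenvalues above $\lambda>0$.

We write $\tau=N^{-1}\Tr$, and $\langle\cdot\rangle$ for $N^{-1}$ times the sum over $i$ or over $t$. We use the following classical result \cite{MP,SB}. For $z=\lambda+i\epsilon$ with $\epsilon>0$, the system
\begin{equation}\label{sce}
m=\langle g\rangle,\qquad g_i=\frac1{a_i-z+\beta},\qquad \beta=\langle b\rangle,\qquad b_t=\frac{d_t}{1+d_tm}
\end{equation}
has a unique solution with $\im m>0$. It is the Stieltjes transform of a compactly supported probability measure $\nu$. For Gaussian noise and deterministic $A,d$ whose empirical laws converge, with $Q$ converging, the spectrum of $H$ converges to the solution of the limiting system. In particular $\nu$ is the limiting spectrum when every $a_i$ and every $d_t$ is repeated a large number of times. For $A=0$ we have $\nu=\rho_{P_T}$.

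Taking imaginary parts in Eq.~(\ref{sce}) gives
\begin{equation}\label{ward}
\im b_t=-|b_t|^2\im m,\qquad \im g_i=|g_i|^2\im(z-\beta),\qquad
1-\langle|g|^2\rangle\langle|b|^2\rangle=\frac{\epsilon\langle|g|^2\rangle}{\im m}>0 .
\end{equation}
The first two identities imply $|b_t|\im m\le1$ and $\im m\,\im(z-\beta)\le1$. The third, with the implicit function theorem, shows that $m$ is smooth in $d$.

With principal branches of the logarithm we also have
\begin{equation}\label{logpot}
\mathcal L(z):=N\int\log(h-z)\,\nu(dh)=\sum_i\log(a_i-z+\beta)+\sum_t\log(1+d_tm)-Nm\beta .
\end{equation}
Indeed the right hand side is stationary in $m$ and $\beta$. Both sides therefore have $z$-derivative $-Nm$, and their difference vanishes as $z\to i\infty$. Stationarity also gives $d_t\,\partial\mathcal L/\partial d_t=mb_t$.

\subsection{Adding one day at a time}

Fix deterministic $A,d,z$ and put $K=N\epsilon\im m$. We want to control
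\begin{equation}
y=N\epsilon\,\big[\tau\big((H-z)^{-1}\big)-m\big],\qquad \ell=\im\big[\Tr\log(H-z)-\mathcal L(z)\big].
\end{equation}
We add the days one by one while moving $z$ along a characteristic. This idea goes back to \cite{MP}, and it is used in continuous time to prove local laws \cite{vSW,HL}. What we need here is a version that is uniform in $A$ and $d$ and reaches probabilities as small as $e^{-N\log N}$.

Multiplying $A,d,z$ by the same positive number leaves $K,y,\ell$ unchanged. We may thus assume $\im m=1$, so that $|b_t|\le1$. For $0\le k\le T$ define
\begin{equation}
H_k=A+\sum_{t\le k}d_tx_tx_t^\top,\qquad z_k=z-\frac1N\sum_{t>k}b_t,\qquad K_k=N\im z_k .
\end{equation}
Then $K_T=K$, $K_0\le N$ and $K_{k-1}-K_k=|b_k|^2$. If $K\ge2$, comparison with integrals gives
\begin{equation}\label{sums}
\sum_k\frac{|b_k|^2}{K_k}\le2\log N,\qquad \sum_k\frac{|b_k|^2}{K_{k-1}^2}\le\frac1K .
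\end{equation}
Set $e_k=\tau((H_k-z_k)^{-1})-m$, $y_k=K_ke_k$ and
\begin{equation}
\ell_k=\im\Big[\Tr\log(H_k-z_k)-\Tr\log(A-z_0)-\sum_{t\le k}\big(\log(1+d_tm)-mb_t\big)\Big].
\end{equation}
By Eqs.~(\ref{sce}) and (\ref{logpot}), $y_0=\ell_0=0$, $y_T=y$ and $\ell_T=\ell$.

Consider step $k$, assuming that $|e_{k-1}|\le1/8$ and that $K$ exceeds a large absolute constant. Write $b=b_k$ and $x=x_k$. For $w$ on the segment $[z_{k-1},z_k]$ and $h$ real we have $|h-w|\ge|h-z_{k-1}|/2$, because the segment has length at most $1/N$. The identity $|h-z|^{-2}=\im(h-z)^{-1}/\im z$ then gives
\begin{equation}\label{moments}
\tau\big(|H_{k-1}-w|^{-j}\big)\le C\,(N/K_k)^{j-1},\qquad j=2,3,4.
\end{equation}
Let $R=(H_{k-1}-z_k)^{-1}$, and define
\begin{equation}
\tilde e=\tau(R)-m,\qquad f=\frac{K_k}N\tau(R^2),\qquad \zeta=x^\top Rx-\tau(R),\qquad \zeta'=\frac{K_k}N x^\top R^2x-f .
\end{equation}
Then $\tilde e=e_{k-1}+O(1/K_k)$, so $|\tilde e|\le1/4$. Also $|f|\le\im\tau(R)\le1+|\tilde e|$. With $\omega=b(\tilde e+\zeta)$ one has $1+d_kx^\top Rx=(1+d_km)(1+\omega)$.

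We move $z_{k-1}$ to $z_k$ by Taylor's formula, bounding the remainder by Eq.~(\ref{moments}). We then add the rank one term by the Sherman-Morrison formula. This yields
\begin{align}
y_k&=K_ke_{k-1}+bf-\frac{b(f+\zeta')}{1+\omega}+O(|b|^2/K_k),\label{step1}\\
\ell_k&=\ell_{k-1}+\im\big[\log(1+\omega)-b\tilde e\big]+O(|b|^2/K_k).\label{step2}
\end{align}
The branch in Eq.~(\ref{step2}) is the principal one, since $1+d_kx^\top Rx$ and $1+d_km$ both have argument in $[0,\pi)$.

Put $S_k=|\zeta|+|\zeta'|$. If $|b|S_k\le1/4$ then $|\omega|\le1/2$, and
\begin{equation}
bf-\frac{b(f+\zeta')}{1+\omega}=b^2f\tilde e+b(bf\zeta-\zeta')+O\big(|b|^2(|\tilde e|+S_k)^2\big),\qquad
\log(1+\omega)-b\tilde e=b\zeta+O(|\omega|^2).
\end{equation}
If $|b|S_k>1/4$ we use instead the deterministic bounds
\begin{equation}
\left|\frac{b(f+\zeta')}{1+\omega}\right|=\im z_k\,\frac{d_k|x^\top R^2x|}{|1+d_kx^\top Rx|}\le1,\qquad |\im\log(1+\omega)|\le\pi .
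\end{equation}
Finally let $\hat f=f/\max(1,|f|)=f+O(|\tilde e|)$ and $\alpha_k=(K_k+b^2\hat f)/K_{k-1}$. The number $\alpha_k$ depends only on $x_1,\dots,x_{k-1}$. In both cases we obtain
\begin{equation}\label{rec}
y_k=\alpha_ky_{k-1}+\xi_k,\qquad \ell_k=\ell_{k-1}+\xi_k',\qquad |\alpha_k|\le1,\qquad |\xi_k|+|\xi'_k|\le C,
\end{equation}
where
\begin{equation}\label{rem}
|\xi_k-b(bf\zeta-\zeta')|+|\xi_k'-\im(b\zeta)|\le C|b|^2\Big(\frac1{K_k}+|e_{k-1}|^2\Big)+C\min\big(|b|S_k,|b|^2S_k^2\big).
\end{equation}
No property of the noise has been used so far.

\subsection{Large deviations of the number of eigenvalues}

Let $\Ex_{k}$ denote expectation given $x_1,\dots,x_k$, and keep the assumptions of step $k$. The matrices $R$ and $K_kR^2/N$ satisfy $\|\cdot\|\le N/K_k$ and $\|\cdot\|_2^2\le CN^2/K_k$. Applying Eq.~(\ref{HW}) to their real and imaginary parts, the conditional probability of $S_k>s$ is at most $C\exp[-cK_k\min(s,s^2)]$. Hence
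\begin{equation}
\Ex_{k-1}S_k^{2j}\le j!\,(C/K_k)^j+(2j)!\,(C/K_k)^{2j},\qquad j\ge1 .
\end{equation}

Let $V$ be $\re(e^{i\phi}\xi_k)$ or $\pm\xi'_k$. Since $\zeta$ and $\zeta'$ are conditionally centred, Eq.~(\ref{rem}) shows that
\[
V\le C|b|^2\big(K_k^{-1}+|e_{k-1}|^2\big)+W,\qquad |W|\le C|b|S_k,\qquad \Ex_{k-1}W\le C|b|^2/K_k .
\]
Now a centred variable whose moments of order $2j$ are at most $j!\,v^j+(2j)!\,w^{2j}$ has logarithmic Laplace transform at most $C\theta^2(v+w^2)$ for $|\theta|\le c/w$ \cite[Theorem 2.3]{BLM}. Applied to $W-\Ex_{k-1}W$, this gives
\begin{equation}\label{mgf}
\log\Ex_{k-1}e^{\theta V}\le C|b_k|^2\left(\frac{\theta+\theta^2}{K_k}+\theta|e_{k-1}|^2\right),\qquad 0\le\theta\le cK .
\end{equation}

Take $C_1\log N\le r\le K/C_1$ with $C_1$ large. Let $k_*$ be the first $k$ with $|y_k|>r$, or $T$ if there is none. For $k\le k_*$ we have $|e_{k-1}|\le r/K_{k-1}\le1/8$, so Eq.~(\ref{mgf}) applies. To deal with the factor $\alpha_k$ we use
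\begin{equation}
\Psi(y)=\int_0^{2\pi}e^{\theta\re(e^{i\phi}y)}\frac{d\phi}{2\pi}\ \ge\ \frac13e^{\theta|y|/2}.
\end{equation}
It is an increasing function of $|y|$, so $\Psi(\alpha_ky_{k-1})\le\Psi(y_{k-1})$. Iterating Eq.~(\ref{mgf}) and using Eq.~(\ref{sums}), both $\Ex\Psi(y_{k_*})$ and $\Ex e^{\pm\theta\ell_{k_*}}$ are at most
\[
\exp\big[C\theta\,(\log N+\theta\log N+r^2/K)\big].
\]
For $\theta=cr/\log N$ with $c$ small, this is at most $e^{\theta r/4}$. Markov's inequality gives
\begin{equation}\label{dev}
\Prob\big(|y|>r\ \text{ or }\ |\ell|>r\big)\le5e^{-cr^2/\log N},\qquad C_1\log N\le r\le K/C_1 .
\end{equation}

We now undo the rescaling and take $z=i\epsilon$ and $a_i=-1/c_i$, where the $c_i$ are the eigenvalues of $\bC$. The last inequality of Eq.~(\ref{ward}) and Cauchy-Schwarz give $|g_ib_t|\le N$, $|mb_t|\le\sqrt N$ and $|\beta g_i|\le\sqrt T$. Since $b_t=d_t(1-mb_t)$ and $(a_i-z)g_i=1-\beta g_i$, we get
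\begin{equation}\label{apriori}
|b_t|\le2\sqrt N\,d_t,\qquad |g_i|\le2\sqrt T\,c_i,\qquad |g_ib_t|\le N .
\end{equation}
In particular $m(i\epsilon)$ stays bounded as $\epsilon\to0$, so $\nu$ has no atom at zero. Thus $K$ takes every value in $(0,N)$ as $\epsilon$ varies.

To count eigenvalues we use Pleijel's device \cite{Pleijel}. For real $h$ and $\vartheta=\arctan(\epsilon/|h|)\in(0,\pi/2]$,
\begin{equation}
\Big|\pi\mathbf 1_{h\le0}+\im\log(h-i\epsilon)+\re\frac{\epsilon}{h-i\epsilon}\Big|=\vartheta-\sin\vartheta\cos\vartheta\le\frac\pi2\sin^2\vartheta=\frac\pi2\im\frac\epsilon{h-i\epsilon}.
\end{equation}
Sum this over the eigenvalues of $H$, and integrate it against $N\nu$. With $\bar n(d)=N\nu((0,\infty))$ we find $|n(d)-\bar n(d)|\le C(|\ell|+|y|+K)$. Choosing $K=C_1r$ in Eq.~(\ref{dev}), we obtain for each fixed $d$
\begin{equation}\label{count}
\Prob\big(|n(d)-\bar n(d)|>Cr\big)\le5e^{-cr^2/\log N},\qquad r\ge C_1\log N .
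\end{equation}
(If $C_1r\ge N$ there is nothing to prove.)

\subsection{Density of states for all volatility sequences}

It remains to cover the non-compact set $[0,\infty)^T$ by a grid whose size does not depend on $\bC$. At $z=i\epsilon$, define
\begin{equation}
p_t=d_t\frac{\partial\im\mathcal L}{\partial d_t}=\im(mb_t)=\frac{|b_t|^2\im m}{d_t}\ge0,\qquad q_i=\frac{\im g_i}{c_i}=\frac{|g_i|^2\im(z-\beta)}{c_i}.
\end{equation}
Using $\im m\,\im(z-\beta)\le1$ and Eq.~(\ref{apriori}),
\begin{equation}
p_tq_i\le\frac{|g_ib_t|^2}{c_id_t}\le16N^2T\min\Big(c_id_t,\frac1{c_id_t}\Big).
\end{equation}
On the other hand $\sum_tp_t=\sum_i\im(\beta g_i)=\sum_iq_i+N\epsilon\re m$. Hence $p_t^2\le\sum_ip_tq_i+O(\epsilon)$, uniformly in $d$ for fixed $N,T,\bC$.

We integrate in $\log d_t$, one coordinate at a time, and let $\epsilon\to0$. Since $\bar n=N+\pi^{-1}\lim\im\mathcal L(i\epsilon)$, we get, whenever $d\le d'$ coordinatewise,
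\begin{equation}\label{reg}
0\le\bar n(d')-\bar n(d)\le\sum_t\big[\chi(d_t')-\chi(d_t)\big],\qquad
\chi(s)=\frac{4N\sqrt T}{\pi}\sum_i\int_0^s\min\Big(c_iv,\frac1{c_iv}\Big)^{1/2}\frac{dv}v .
\end{equation}
Vanishing coordinates are allowed, because $p_t/d_t\le4N|m|$ is bounded uniformly in $\epsilon$ and $d$. The important point is that $\chi(\infty)\le6N^2\sqrt T$ for every $\bC$.

Fix $d_{\max}<\infty$. Choose a grid of at most $8N^2T^{3/2}$ points in $[0,d_{\max}]$, containing both ends, such that $\chi$ grows by at most $1/T$ between neighbours. Every $d\in[0,d_{\max}]^T$ lies between two grid vectors $d^-\le d^+$ with $\bar n(d^+)-\bar n(d^-)\le1$. Both $n$ and $\bar n$ are increasing in $d$, so the supremum of $|n-\bar n|$ exceeds its maximum over grid vectors by at most one. We apply Eq.~(\ref{count}) to all grid vectors with $r^2=C(T\log(NT)+u)\log N$. The total probability of failure is at most $e^{-u}$ whatever $d_{\max}$, so we may let $d_{\max}\to\infty$.

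Lastly, $\bar n(d/\lambda)/N$ is the mass of $\hat\rho_{\bC}\boxtimes\rho_{P_T}$ above $\lambda$, at every continuity point $\lambda>0$. To see this, apply the law of inertia to the Gaussian ensemble with repeated $c_i$ and $d_t$, and pass to the limit using $\nu(\{0\})=0$. These values of $\lambda$ determine the Kolmogorov distance. We have proved our first result.

\begin{theorem}\label{T1}
Let the $\eta^t$ be independent, with $\Ex\,\eta^t(\eta^t)^\top=1$, and satisfy Eq.~(\ref{HW}). Let $N,T\ge2$, let $\bC$ be any positive definite matrix, and let $u\ge0$. With probability at least $1-e^{-u}$,
\begin{equation}
\sup_{\sigma\in[0,\infty)^T}\dist\big(\hat\rho_{\bE},\,\hat\rho_{\bC}\boxtimes\rho_{P_T}\big)\le\frac CN\sqrt{\big(T\log(NT)+u\big)\log N},
\end{equation}
where $C$ depends only on $\kappa$.
\end{theorem}

\subsection{Applications}

The supremum is inside the probability, so $\sigma$ may be any function of the past, present and future noise. For example, the theorem applies to every estimator $T^{-1}\sum_tw_tr^t(r^t)^\top$ with non-negative weights computed from the data: one replaces $\sigma_t$ by $\sqrt{w_t}\,\sigma_t$. This covers maximum likelihood estimators, returns divided by a daily volatility proxy, and any rule for discarding days.

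To compare with a fixed law $P$, note that
\begin{equation}\label{PP}
\dist(\rho_P,\rho_{P'})\le Q\dist(P,P').
\end{equation}
Indeed, take two large Gaussian ensembles whose volatilities are the quantiles of $P$ and $P'$. Apart from a fraction $\dist(P,P')+o(1)$ of them, the volatilities of the first can be matched with volatilities of the second that are at least as large. Give matched days the same noise. The first matrix is then bounded by the second plus a matrix whose rank is at most the number of unmatched days. Eq.~(\ref{PP}) follows by symmetry.

For $\bC=1$ and $Q$ of order one we conclude that, with probability at least $1-e^{-N}$,
\begin{equation}\label{upper}
\dist(\hat\rho_{\bE},\rho_P)\le C\frac{\log N}{\sqrt N}+Q\dist(P_T,P).
\end{equation}
If the $\sigma_t$ are i.i.d.\ with law $P$, the last term is $O(N^{-1/2})$ in probability. If they are also independent of the noise, Eq.~(\ref{count}) is needed only at $O(N)$ values of $\lambda$. The first term then improves to $C\log N/N$, and the total error is $O(N^{-1/2})$.

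\section{The worst-case error}

The logarithm in Eq.~(\ref{upper}) might be an artefact of the union bound. We now show that it is not. In this section the noise is standard Gaussian, $\bC=1$, and $N\to\infty$ with $Q$ tending to a limit in $(0,\infty)$. We assume that $P$ has a density bounded below on some interval, and a finite moment of some order $\mu_0>2$, which we may take at most $6$. All Student volatility laws with $\mu>2$ qualify, as do log-normal laws. Constants may now depend on $P$ and on the limit of $Q$.

We shall exhibit $e^{cN\log N}$ orderings of the same volatilities such that, for any two of them, the smoothed eigenvalue counts differ by a variable of variance at least $c\log N$. For a Gaussian family the maximum would then be at least $c\sqrt{N\log N}\sqrt{\log N}$. We check that our family is close enough to Gaussian for this to hold.

\subsection{A family of rearrangements}

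Draw an i.i.d.\ sample of law $P$, independent of the noise, and form the weights $d_t$. For the moment, replace by zero those above $N^{1/\mu_0}$. Fix a small $\gamma>0$ and put
\begin{equation}
\epsilon=N^{-\gamma},\qquad M=\lfloor N^{\gamma/4}\rfloor,\qquad \delta_0=\frac34-\frac3{2\mu_0}>0 .
\end{equation}
Let $J\subset(0,\infty)$ be a compact interval on which the density of $d_t$ is bounded below, and cut it into $2M$ equal pieces. The following hold with probability tending to one, by Markov's inequality, the law of large numbers and Chernoff's bound respectively:
\begin{itemize}
\item at most $\sqrt N$ weights have been set to zero;
\item $\sum_td_t\le CN$ and $\sum_td_t^{\mu_0/2}\le CN$, whence $\sum_td_t^3\le CN^{2-2\delta_0}$;
\item each piece of $J$ contains at least $j=\lfloor cN/M\rfloor$ weights.
\end{itemize}
We condition on such a sample.

Select $j$ weights in every second piece, $n_0=jM$ in all, and permute them among their positions. Recording the piece found at each position gives $n_0!/(j!)^M\ge(M/e)^{n_0}$ different words. At most $2^{n_0}M^{n_0/2}$ words differ from a given one in $n_0/2$ places or fewer. A greedy choice thus produces a set $\mathcal S$ of rearrangements with
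\begin{equation}\label{card}
cN\log N\le\log|\mathcal S|\le CN\log N ,
\end{equation}
such that distinct $d,d'\in\mathcal S$ satisfy $|d_t-d'_t|\ge c/M$ for at least $cN$ selected positions $t$.

Take $A=0$. All elements of $\mathcal S$ share the same $\nu$ and $m$. The law $\nu$ has mean $\langle d\rangle\le C$. By monotonicity in $d$, it dominates the law obtained from $n_0$ weights equal to $\min J$. It therefore gives mass at least $c$ to a fixed compact interval of $(0,\infty)$. Integrating $\im m$ over this interval, we find in it a point $\lambda$ such that $\im m\ge c$ at $z=\lambda+i\epsilon$. We fix this $z$. Since $g_i=m$, Eq.~(\ref{ward}) gives $|1+zm|=|m\beta|\le\sqrt Q$, so $|m|\le C$.

Put $u_t=mb_t=1-(1+d_tm)^{-1}$, and define $u_t'$ from $d'$ in the same way. These numbers are bounded. At the selected positions, $\im u_t\ge c$ and $|u_t-u_t'|\ge c|d_t-d_t'|$. Together with Eq.~(\ref{ward}), this gives for distinct $d,d'\in\mathcal S$
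\begin{equation}\label{ubounds}
c\epsilon\le1-\langle|u|^2\rangle\le C\epsilon,\qquad
|1-\langle u^2\rangle|\ge2\langle(\im u)^2\rangle\ge c,\qquad
|1-\langle u\bar u'\rangle|\ge\tfrac12\langle|u-u'|^2\rangle\ge\frac c{M^2}.
\end{equation}

\subsection{Covariance of the logarithmic determinants}

Let $\bE_d=\sum_td_tx_tx_t^\top$ and $Y_d=\im\Tr\log(\bE_d-z)$. We compute the covariance of $Y_d$ and $Y_{d'}$ by the martingale method of Bai and Silverstein \cite{BS}. Put $L=\Tr\log(\bE_d-z)$ and $L'=\Tr\log(\bE_{d'}-z')$, where $z'$ is $z$ or $\bar z$. Until Eq.~(\ref{cov}), primes refer to $(d',z')$. We write $O_*(N^{-1/2})$ for a quantity bounded by $N^{-1/2+C\gamma}$ outside an event of probability $O(e^{-N^c})$. The constant $C$ in the exponent is absolute, and all estimates are uniform in $d,d'\in\mathcal S$.

Let $G=(\bE_d-z)^{-1}$, and let $G^{(t)}$ be the same resolvent without day $t$. Their difference has rank at most one and norm at most $2/\epsilon$. Eq.~(\ref{dev}) with $r=N^{1/4}$ gives $\tau(G)=m+O_*(N^{-1/2})$. By Eq.~(\ref{HW}),
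\begin{equation}
1+d_tx_t^\top G^{(t)}x_t=(1+d_tm)(1+\omega_t),\qquad \omega_t=b_t\big(x_t^\top G^{(t)}x_t-m\big)=O_*(N^{-1/2}).
\end{equation}
The left hand side always has modulus at least $\epsilon/|z|$, since its product with $z$ has imaginary part at least $\epsilon$. The moments of $\omega_t$ and $\log(1+\omega_t)$ therefore grow at most polynomially in $N$, and the exceptional events can be neglected. Up to an error of $L^2$ norm $N^{-1+C\gamma}$,
\begin{equation}
(\Ex_k-\Ex_{k-1})L=(\Ex_k-\Ex_{k-1})\log(1+\omega_k)\simeq b_k\big[x_k^\top F_kx_k-\tau(F_k)\big],\qquad F_k=\Ex_{k-1}G^{(k)} .
\end{equation}
Wick's formula then gives
\begin{equation}\label{doob}
\Ex\big[(L-\Ex L)(L'-\Ex L')\big]=\frac2N\sum_kb_kb_k'\,\Ex\,\tau(F_kF_k')+O(N^{-1/2+C\gamma}).
\end{equation}

Build $G'$ from $x_1,\dots,x_{k-1}$ and from independent copies of the other vectors, and put $h=\tau(GG')$. Then $\Ex\,\tau(F_kF'_k)=\Ex h+O(N^{-1}\epsilon^{-2})$. From $zG=\bE_dG-1$,
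\begin{equation}
zh=-\tau(G')+\frac1N\sum_td_t\,x_t^\top GG'x_t .
\end{equation}
Here $d_tx_t^\top G=b_t(1+\omega_t)^{-1}x_t^\top G^{(t)}$. For $t\ge k$ the matrix $G'$ is independent of $x_t$. For $t<k$ we have $G'x_t=(1-u_t')(1+\omega_t')^{-1}G'^{(t)}x_t$. In both cases the remaining quadratic form equals $h+O_*(N^{-1/2})$ by Eq.~(\ref{HW}). Using $\beta-z=1/m$, we find
\begin{equation}
(1-s_{k-1})\,h=mm'+O_*(N^{-1/2}),\qquad s_k=\frac1N\sum_{t\le k}u_tu_t' .
\end{equation}

Now $|s_k|\le\langle|u|^2\rangle\le1-c\epsilon$, and $|h|\le\epsilon^{-2}$ always. For small $\gamma$, Eq.~(\ref{doob}) is therefore the Riemann sum
\[
2\sum_k\frac{s_k-s_{k-1}}{1-s_{k-1}}+o(1)=-2\log(1-s_T)+o(1).
\]
Combining the two choices of $z'$, and evaluating $u'$ at $z$ again,
\begin{equation}\label{cov}
\operatorname{Cov}(Y_d,Y_{d'})=\log\frac{|1-\langle uu'\rangle|}{|1-\langle u\bar u'\rangle|}+o(1).
\end{equation}
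The numerator is at most $2$. By Eq.~(\ref{ubounds}), for distinct $d,d'\in\mathcal S$,
\begin{equation}\label{sep}
\operatorname{Var}(Y_d-Y_{d'})\ge2\log(1/\epsilon)-4\log M-C\ge\gamma\log N-C .
\end{equation}

\subsection{Comparison with a Gaussian family}

Let $(Z_d)_{d\in\mathcal S}$ be a centred Gaussian vector with the same covariance as $(Y_d)$. Sudakov's inequality \cite[Theorem 13.4]{BLM} bounds its expected maximum below by $c\,[\min_{d\ne d'}\operatorname{Var}(Z_d-Z_{d'})\log|\mathcal S|]^{1/2}$. Eqs.~(\ref{card}) and (\ref{sep}) thus give
\begin{equation}\label{sud}
\Ex\max_dZ_d\ge c\sqrt N\log N .
\end{equation}
We transfer this to $Y$ by the interpolation of Chatterjee \cite{Cha}, in the form given by Nourdin, Peccati and Viens \cite{NPV}.

Let $X$ be the matrix with columns $x_t$, and let $X'$ be an independent copy. Define
\begin{equation}
\Gamma_{dd'}(X)=\frac1N\int_0^1\Ex_{X'}\Tr\Big[\nabla Y_d(X)^\top\,\nabla Y_{d'}\big(sX+\sqrt{1-s^2}X'\big)\Big]ds .
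\end{equation}
With $\tilde Y=Y-\Ex Y$, the Gaussian covariance formula gives $\Ex[\tilde Y_{d'}\varphi(\tilde Y)]=\sum_d\Ex[\Gamma_{dd'}\partial_d\varphi(\tilde Y)]$ for smooth Lipschitz $\varphi$. In particular $\Ex\Gamma$ is the covariance of $Y$. Put $\Delta=\Ex\max_{d,d'}|\Gamma_{dd'}-\Ex\Gamma_{dd'}|$.

The function $\Phi(v)=\theta^{-1}\log\sum_de^{\theta v_d}$ exceeds $\max_dv_d$ by at most $\theta^{-1}\log|\mathcal S|$, and $\sum_{d,d'}|\partial_d\partial_{d'}\Phi|\le2\theta$. Integration by parts gives
\begin{equation}
\Big|\frac{d}{ds}\Ex\,\Phi\big(\sqrt s\,\tilde Y+\sqrt{1-s}\,Z\big)\Big|=\frac12\Big|\sum_{d,d'}\Ex\big[\partial_d\partial_{d'}\Phi\;(\Gamma_{dd'}-\Ex\Gamma_{dd'})\big]\Big|\le\theta\Delta .
\end{equation}
Optimizing over $\theta$,
\begin{equation}\label{comp}
\Ex\max_d\tilde Y_d\ge\Ex\max_dZ_d-2\sqrt{\Delta\log|\mathcal S|}.
\end{equation}

To bound $\Delta$, let $D=\operatorname{diag}(d_t)$ and $B=XD^{1/2}$. Then $\nabla Y_d=2\im(GB)D^{1/2}$. The matrices $G$, $GB$ and $B^\top GB$ have norm at most $C/\epsilon$. A variation $\dot X$ changes $GB$ at the rate
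\[
G\dot B-G\dot B\,B^\top GB-GB\,\dot B^\top GB,\qquad \dot B=\dot XD^{1/2}.
\]
Each term in the derivative of $\Gamma_{dd'}$ thus contains one factor $\dot X$ and three factors $D^{1/2}$ or $D'^{1/2}$. We use H\"older's inequality with exponents $2,6,6,6$, and $\|D^{1/2}\|_6^3=\|D'^{1/2}\|_6^3\le CN^{1-\delta_0}$. It shows that $\Gamma_{dd'}$ is Lipschitz for the norm $\|\cdot\|_2$, with constant $C\epsilon^{-3}N^{-\delta_0}$. The entries of $X$ have variance $1/N$, so Gaussian concentration yields
\begin{equation}
\Delta\le C\epsilon^{-3}N^{-\delta_0-1/2}\sqrt{\log|\mathcal S|}\le CN^{3\gamma-\delta_0}\sqrt{\log N}.
\end{equation}
This tends to zero for $\gamma<\delta_0/3$. The correction in Eq.~(\ref{comp}) is then negligible compared with Eq.~(\ref{sud}).

All the $Y_d$ have the same mean. For any fixed $d^0\in\mathcal S$, the variable $\max_dY_d-Y_{d^0}$ therefore has mean at least $c\sqrt N\log N$. Its variance is at most $C\epsilon^{-2}$ by the Poincar\'e inequality, because $\|\nabla Y_d\|_2\le C\sqrt N/\epsilon$. So it exceeds $c\sqrt N\log N$ with probability tending to one.

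On the other hand $h\mapsto\im\log(h-z)$ has total variation $\pi$, so
\[
|Y_d-Y_{d^0}|\le\pi N\dist(\hat\rho_{\bE_d},\hat\rho_{\bE_{d^0}}).
\]
Restoring the large weights is a perturbation of rank at most $\sqrt N$, which moves each spectral distribution by at most $N^{-1/2}$. With probability tending to one, two orderings of the original sample thus give spectra at distance at least $c\log N/\sqrt N$ from each other. One of them is at least half that far from $\rho_P$.

We can now build the joint law. Order the sample so as to maximize $\dist(\hat\rho_{\bE},\rho_P)$. Then shuffle the pairs $(\sigma_t,\eta^t)$ by an independent uniform permutation, which leaves $\bE$ unchanged. The shuffled noise is still i.i.d.\ Gaussian. The shuffled volatilities are a uniformly random ordering of an i.i.d.\ sample, so they are i.i.d.\ as well. Together with Eq.~(\ref{upper}), this proves the following.

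\begin{theorem}\label{T2}
Let $\bC=1$ and let $Q=T/N$ tend to a limit in $(0,\infty)$. Let $P$ have a density bounded below on an interval and a finite moment of order greater than two. Consider the joint laws under which the $\eta^t$ are i.i.d.\ standard Gaussian vectors and the $\sigma_t$ are i.i.d.\ with law $P$. There are constants $c,C>0$ such that, with probability tending to one,
\begin{equation}
\dist(\hat\rho_{\bE},\rho_P)\le C\frac{\log N}{\sqrt N}\quad\text{for every such joint law},\qquad
\dist(\hat\rho_{\bE},\rho_P)\ge c\frac{\log N}{\sqrt N}\quad\text{for one of them}.
\end{equation}
\end{theorem}

Since only the order of the volatilities was changed, no prediction based on $P_T$ alone can improve on the rate in Eq.~(\ref{summary}).

\section{General noise}

It is remarked in \cite{BBP} that Gaussian noise should not be essential. We now determine exactly what is required when the volatilities are endogenous. Let $\bC=1$, let $Q$ tend to a limit in $(0,\infty)$, and let the $\eta^t$ be i.i.d.\ copies of a vector $\eta$ with $\Ex\,\eta\eta^\top=1$. The law $\rho_P$ now refers to the limiting value of $Q$. The relevant condition is the weak concentration property studied in \cite{BZ,PP,Yaskov}:
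\begin{equation}\label{W}
\sup_{\|B\|\le1}\Prob\big(|\eta^\top B\eta-\Tr B|>\delta N\big)\longrightarrow0\qquad\text{for every }\delta>0 .
\end{equation}
For constant volatility it is sufficient but not necessary. A Gaussian vector supported on one of two halves of the coordinates, chosen at random, is a counterexample \cite{Ada11,Yaskov}.

\subsection{Sufficiency}

Assume Eq.~(\ref{W}), and suppose that $P_T$ converges weakly to $P$ in probability. Fix $z=\lambda+i\epsilon$ and take $A=0$. Cut the weights at $d_{\max}$ and round them down to multiples of $h>0$. By the rank inequality and the resolvent identity, this changes $\tau((\bE-z)^{-1})$ by at most
\begin{equation}
\frac{\pi\,\#\{t:d_t>d_{\max}\}}{N\epsilon}+\frac{h}{N\epsilon^2}\sum_t|x_t|^2 .
\end{equation}
This is small in probability for large $d_{\max}$ and small $h$. The solution of Eq.~(\ref{law}) depends continuously on $P$ and $Q$. It is therefore enough to show that $\max_d|y|/N\to0$ in probability when $d$ ranges over $\mathcal D^T$, for a fixed finite set $\mathcal D$.

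For such weights $\nu$ has bounded mean, so $K\ge cN$. The matrices $R$ and $K_kR^2/N$ of Section II\,B then have bounded norm. Call step $k$ bad if $S_k>\delta$. By Eq.~(\ref{W}) this has conditional probability at most some $\pi_N\to0$, uniformly in $k$ and $d$. The probability that some $d\in\mathcal D^T$ has more than $\delta T$ bad steps is thus at most
\begin{equation}
\big(2|\mathcal D|\,\pi_N^{\delta}\big)^T\longrightarrow0 ,
\end{equation}
however slowly $\pi_N$ decreases.

Outside this event, suppose that $|y_j|\le\sqrt\delta N$ for all $j<k$. For small $\delta$ this implies $|e_j|\le1/8$, and Eqs.~(\ref{sums}), (\ref{rec}) and (\ref{rem}) give
\begin{equation}
|y_k|\le\sum_{j\le k}|\xi_j|\le C\Big(\delta T+\log N+\frac{\delta N^2}K\Big)\le\sqrt\delta N
\end{equation}
for large $N$. By induction $|y|\le\sqrt\delta N$ for all $d\in\mathcal D^T$, and $\delta$ is arbitrarily small. Hence $\hat\rho_{\bE}\to\rho_P$ weakly in probability.

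\subsection{Necessity}

Suppose now that $P$ is not a point mass and that $\int\log(1+\sigma)P(d\sigma)<\infty$. Assume that $\hat\rho_{\bE}\to\rho_P$ in probability whenever the pairs $(\sigma_t,\eta^t)$ are i.i.d.\ with the prescribed marginals. Write $(d,x)$ for one of the pairs $(d_t,x_t)$. We first show that for every positive definite matrix $\mathbf M$,
\begin{equation}\label{annealed}
\Ex\log\det(1+\bE)\le\Tr(\mathbf M-1-\log\mathbf M)+T\,\Ex\log(1+d\,x^\top\mathbf Mx)+\log(e\sqrt T).
\end{equation}

Put $v_t=\sqrt{d_t}\,\mathbf M^{1/2}x_t$ and $w_t=(1+|v_t|^2)^{-1}$. Let $a=\Ex w_t$ and $\Sigma=\Ex[w_tv_tv_t^\top]$, so that $\Tr\Sigma=1-a$. Write $\det(\mathbf M+s\Sigma)=\sum_kf_ks^k$, where $f_k\ge0$. The determinant is affine along rank one directions. As for mixed characteristic polynomials \cite{MSS}, it follows that
\begin{equation}
\Ex\Big[\det\Big(\mathbf M+\sum_tv_tv_t^\top\Big)\prod_tw_t\Big]=(a+\partial_s)^T\det(\mathbf M+s\Sigma)\Big|_{s=0}=\sum_{k\le T}\frac{T!\,a^{T-k}}{(T-k)!}f_k .
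\end{equation}
Use $(aT)^{T-k}/(T-k)!\le e^{aT}$ and $T!\le e\sqrt T(T/e)^T$. The sum is then at most
\[
e\sqrt T\,e^{-T\Tr\Sigma}\det(\mathbf M+T\Sigma)\le e\sqrt T\,e^{\Tr\mathbf M-N}.
\]
Jensen's inequality gives Eq.~(\ref{annealed}).

Let $m=m(-1)>0$ be the solution of Eq.~(\ref{law}). Replacing $Q$ by its limit in the definition of $d$ only causes errors $o(1)$ below. Eq.~(\ref{logpot}) at $z=-1$, extended to $P$ by monotone approximation, reads
\begin{equation}
I:=\int\log(1+\lambda)\rho_P(d\lambda)=m-1-\log m+Q\,\Ex\log(1+dm).
\end{equation}
By our assumption and Fatou's lemma, $\liminf N^{-1}\Ex\log\det(1+\bE)\ge I$ for every coupling of $d$ and $x$.

First take $d$ independent of $x$, and $\mathbf M=m$. With $\psi(s)=\Ex\log(1+dms)$, Eq.~(\ref{annealed}) gives $\liminf\Ex\,\psi(|x|^2)\ge\psi(1)$. But $\psi$ is strictly concave and $\Ex|x|^2=1$. So $|x|^2\to1$ in probability, and hence in $L^1$. (For constant volatility this step is Lemma 3.2 of the arXiv version of \cite{Yaskov}.)

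Suppose that Eq.~(\ref{W}) fails. Along a subsequence there are then symmetric traceless $B$ with $\|B\|\le1$ such that $U=x^\top Bx$ converges in law to a non-zero limit. Since $|U|\le|x|^2$ and $\Ex U=0$, this limit is centred and not constant. Couple $d$ and $x$ so that $d$ and $U$ are non-decreasing functions of the same uniform variable. Two non-constant such functions are strictly positively correlated, so
\begin{equation}
\Ex\Big[\frac{dm}{1+dm}\,U\Big]\longrightarrow c_0>0 .
\end{equation}
Take $\mathbf M=m(1-hB)$ with $0<h\le1/2$. Then $\tau(\mathbf M-1-\log\mathbf M)\le m-1-\log m+h^2$. By concavity,
\begin{equation}
\log(1+d\,x^\top\mathbf Mx)\le\log(1+dm)+\frac{dm}{1+dm}\big(|x|^2-1-hU\big).
\end{equation}
Eq.~(\ref{annealed}) now gives $I\le I+h^2-Qc_0h$, which is false for small $h$. This completes the proof of our last result.

\begin{theorem}\label{T3}
In the setting of this section, Eq.~(\ref{W}) implies that $\hat\rho_{\bE}\to\rho_P$ weakly in probability whenever $P_T\to P$ weakly in probability, whatever the joint law of volatilities and noise.

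Conversely, let $P$ be any one law that is not a point mass and has $\int\log(1+\sigma)P(d\sigma)<\infty$, for instance that of the Student ensemble. If $\hat\rho_{\bE}\to\rho_P$ weakly in probability for all i.i.d.\ pairs $(\sigma_t,\eta^t)$ with the prescribed marginals, then Eq.~(\ref{W}) holds.
\end{theorem}

\section{Conclusion}

We have shown that the density of states of the Student ensemble, and of elliptic ensembles in general, does not rely on the independence of volatility and noise. It holds for all volatility sequences at once. For Gaussian noise the largest possible error is of exact order $\log N/\sqrt N$. For general noise, the robustness of the limit is equivalent to the weak concentration of quadratic forms.

This bears on the systematic deviations from $\rho_P$ observed in \cite{BBP}. Within the model (\ref{model}) with concentrated noise, no feedback of the returns on the market volatility can change the limiting density, other than by changing the volatility law itself. Such feedback can still create isolated eigenvalues \cite{Peche}, which the Kolmogorov distance does not see.

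We have not determined the best constant in Theorem \ref{T2}. Moreover, our worst case uses the whole noise sample, and it would be interesting to know the optimal rate when $\sigma_t$ may depend only on $\eta^1,\dots,\eta^t$.

\end{document}
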